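# A Short Proof of Local Third-Order Convergence for a Method with Approximation of Inverse Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, Shakhno and Yarmola gave a local convergence theorem for a two-step Newton-type method in which two Schulz updates replace inversion. It assumes an invertible derivative at the solution, a bounded second derivative nearby, and an explicit smallness condition on the initial errors. We give a short proof in which one algebraic identity controls all four lines of the method. The second derivative can be replaced by a center-Lipschitz condition on the first. One published constant contains a misprint, which we correct; an example shows that the error estimate is false without the correction. A separate argument shows that convergence with order at least three still holds under the hypotheses as printed.

**Keywords:** nonlinear equation; approximation of inverse operator; Schulz iteration; local convergence; center-Lipschitz condition

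**MSC:** 65H10; 65J15

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be Fréchet differentiable. Newton's method for a solution $p$ of

$$F(x)=0 \tag{1}$$

inverts a derivative at every step. One can avoid this by carrying an approximate inverse $A_k$ and improving it with the iteration of Schulz [1]. This gives Ulm's method [2]

$$x_{k+1}=x_k-A_kF(x_k),\qquad A_{k+1}=A_k(2E-F'(x_{k+1})A_k),\quad k\ge0. \tag{2}$$

Here $E$ is the identity of $X$ or $Y$, and $A_0:Y\to X$ is a bounded linear operator.

Higher-order methods of this kind were constructed by Vasilyev and Khromova [3], and a semilocal analysis of a third-order one is due to Ezquerro and Hernández [4]. Argyros, Shakhno and Yarmola [5] studied the local convergence (LC) of the method that performs each half of Equation (2) twice:

$$\begin{aligned}
y_k&=x_k-A_kF(x_k),\\
x_{k+1}&=y_k-A_kF(y_k),\\
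B_k&=A_k(2E-F'(x_{k+1})A_k),\\
A_{k+1}&=B_k(2E-F'(x_{k+1})B_k),\quad k\ge0.
\end{aligned} \tag{3}$$

They treated variants for operators with a nondifferentiable part in [6].

The original proof of Theorem 1 of [5] is the only one known to us. It uses two Taylor expansions with integral remainders, about $x_k$ and $y_k$, an auxiliary estimate of $E-A_kF'(x_k)$, and separate operator identities for the Schulz updates.

Our proof rests on one observation: every line of Equation (3) subtracts an approximate inverse times a residual. The residual is $F(x)$ in the first two lines and $F'(x)A-E$ in the last two. A single identity, valid for vectors and operators alike, therefore replaces the ingredients just listed. The only analysis left is the mean value inequality. As in [5], we bound the four errors in turn, since the constants in the statement are these bounds.

Comparing with the fixed operator $F'(p)$ is a known device. Amat, Grau-Sánchez, Hernández-Verón and Rubio [7] use it, with a Lipschitz condition centered at $p$ and the residual $E-A_kF'(p)$, for a second-order Moser–Steffensen method. The kinship between Schulz's iteration and residual correction is also familiar for linear systems; see, for example, [8].

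The published statement needs one correction. Its constant $a_3$ contains $C+\gamma r_0^2$ where $B+\gamma r_0^2$ is required. This factor enters Equation (22) of [5] as a bound for $\|B_k\|$, and it is $B$, not $C$, that bounds $\|F'(p)^{-1}\|$.

Section 2 proves the corrected theorem and then recovers the convergence assertion under the printed hypotheses. Section 3 shows that the printed error estimate is false.

## 2. LC Study for the Method in Equation (3)

We keep the notation of [5]. The inclusion of the ball $U$ in $D$, used there tacitly, is stated explicitly.

**Theorem 1.** *Let $p$ solve Equation (1), and suppose that the following conditions hold.*

*(i) The inverse $A_*=F'(p)^{-1}$ exists, $\|A_*\|\le B$ and $\|F'(p)\|\le C$.*

*(ii) The ball $U=\{x:\|x-p\|\le R_0\}$ lies in $D$, and either $\|F''(x)\|\le L$ on $U$ or, more generally,*

$$\|F'(x)-F'(p)\|\le L\|x-p\|,\quad x\in U. \tag{4}$$

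*Here $r_0=\max\{\|x_0-p\|,\|A_0-A_*\|\}$, $R_0=\max\{r_0,a_1r_0^2,a_2r_0^3\}$,*

$$a_1=C+\tfrac32L(B+r_0),\qquad a_2=\big(C+\tfrac32L(B+r_0)a_1r_0\big)a_1.$$

*(iii) $qr_0<1$, where $q=(\max\{a_2,a_3\})^{1/2}$,*

$$\gamma=C+L(B+r_0)^2a_2r_0,\qquad a_3=C\gamma^2r_0+La_2(B+\gamma r_0^2)^2.$$

*Then the iterates in Equation (3) are well defined, $x_k\to p$, $A_k\to A_*$, and*

$$r_k=\max\{\|x_k-p\|,\|A_k-A_*\|\}\le(qr_0)^{3^k-1}r_0,\quad k\ge0. \tag{5}$$

**Proof.** Put $J=F'(p)$. Since $A_*J=E$, the identity

$$u-Aw=(A_*-A)Ju-A(w-Ju) \tag{6}$$

holds whether $u,w$ are vectors or operators. Let $\|A-A_*\|\le d$, so that $\|A\|\le B+d$, and let $\|x-p\|\le e\le R_0$.

For $(u,w)=(x-p,\,F(x))$, Equation (4) and the mean value inequality give $\|w-Ju\|\le\frac L2e^2$. For $(u,w)=(A-A_*,\,F'(x)A-E)$, we have $w-Ju=(F'(x)-J)A$. In these two cases Equation (6) yields

$$\|x-AF(x)-p\|\le Cde+\tfrac L2(B+d)e^2, \tag{7}$$

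$$\|A(2E-F'(x)A)-A_*\|\le Cd^2+L(B+d)^2e. \tag{8}$$

Suppose that $r=r_k\le r_0$. Applying Equation (7) twice and then Equation (8) twice, we get

$$\begin{aligned}
\|y_k-p\|&\le\big(C+\tfrac L2(B+r)\big)r^2&&\le a_1r^2,\\
\|x_{k+1}-p\|&\le\big(C+\tfrac L2(B+r)a_1r\big)a_1r^3&&\le a_2r^3,\\
\|B_k-A_*\|&\le\big(C+L(B+r)^2a_2r\big)r^2&&\le\gamma r^2,\\
\|A_{k+1}-A_*\|&\le\big(C\gamma^2r+La_2(B+\gamma r^2)^2\big)r^3&&\le a_3r^3.
\end{aligned}$$

The values of $e$ used are $r$, $a_1r^2$ and $a_2r^3$, none of which exceeds $R_0$. Thus $r_{k+1}\le q^2r_k^3\le r_0$. Induction gives Equation (5), and convergence follows from $qr_0<1$. $\square$

The proof of the theorem is complete. The rest of the paper concerns only the misprint. In place of $a_3$, the statement in [5] has

$$\tilde a_3=C\gamma^2r_0+La_2(C+\gamma r_0^2)^2. \tag{9}$$

If $B\le C$, then $a_3\le\tilde a_3$, so Theorem 1 contains the printed statement. If $B>C$, the printed estimate can fail (Example 1), but convergence survives.

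To see this, note that either version of condition (iii) gives $a_2r_0^2<1$. This forces $a_1r_0<1$, because $a_1r_0\ge1$ would imply $a_2\ge a_1^2$. The next result shows that this weaker inequality is enough.

**Proposition 1.** *Suppose that conditions (i) and (ii) hold and that $a_1r_0<1$. Then the iterates in Equation (3) are well defined, and*

$$\|x_k-p\|\le(a_1r_0)^{3^k-1}r_0,\qquad\|A_k-A_*\|\le B(a_1r_0)^{3^k},\quad k\ge0. \tag{10}$$

**Proof.** Set

$$e_k=\|x_k-p\|,\quad\delta_k=\|E-A_kJ\|,\quad N_k=B+\|A_k-A_*\|,\quad\sigma_k=\delta_k+\tfrac32LN_ke_k.$$

Then $\sigma_0\le a_1r_0$ and $\|A_k-A_*\|\le B\delta_k$. By induction, it suffices to show that $e_k\le r_0$ and $\sigma_k\le1$ imply

$$e_{k+1}\le\sigma_k^2e_k,\qquad\sigma_{k+1}\le\sigma_k^3. \tag{11}$$

Choose $t\in[0,\frac23]$ with $LN_ke_k=\sigma_kt$ and $\delta_k=\sigma_k(1-\frac32t)$, and put $s=1-t$. For $\|x-p\|\le e_k$, Equation (6) gives

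$$\|x-A_kF(x)-p\|\le\big(\delta_k+\tfrac12LN_ke_k\big)\|x-p\|=\sigma_ks\|x-p\|.$$

Using this at $x_k$ and at $y_k$, we obtain $e_{k+1}\le\sigma_k^2s^2e_k$. This proves the first inequality in Equation (11), and shows that $h:=LN_ke_{k+1}\le\sigma_k^3ts^2$.

Let $M=F'(x_{k+1})$ and $Q=E-A_kM$. Then

$$N_k\|M-J\|\le h,\qquad\|Q\|\le\delta_k+h\le\sigma_k\big(1-\tfrac t2\big)\le1.$$

We use the classical description of Schulz iterates as partial sums $Z_j=(E+Q+\dots+Q^{j-1})A_k$. Since $Z_jM=E-Q^j$, we have $Z_j(2E-MZ_j)=Z_{2j}$, so $A_{k+1}=Z_4$. Since $Z_{j+1}=Z_j+Q^jA_k$, we also have

$$E-Z_{j+1}J=Q^j(E-A_kJ)+Z_j(M-J). \tag{12}$$

Multiply Equation (12) on the right by $A_*$, and use $\|Z_j\|\le jN_k$ and $\|A_*\|\le N_k$. The result is

$$B+\|Z_{j+1}-A_*\|\le(1+jh)N_k.$$

In particular, $\|Z_3\|\le(1+2h)N_k$ and $N_{k+1}\le(1+3h)N_k$. Equation (12) with $j=3$ now gives

$$\begin{aligned}
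\sigma_{k+1}&\le\|Q\|^3\delta_k+(1+2h)h+\tfrac32(1+3h)h\\
&\le\sigma_k^3\Big[\big(1-\tfrac t2\big)^3\big(1-\tfrac{3t}2\big)+ts\big(\tfrac52s+\tfrac{13}2ts^3\big)\Big].
\end{aligned}$$

The first term in the square brackets equals $s^3-\frac1{16}t^3(4-3t)$, which is at most $s^3$. For the second, $ts^3\le\frac{27}{256}$ gives

$$\tfrac52s+\tfrac{13}2ts^3\le\tfrac52(s+t)+4ts^3<3.$$

The bracket is therefore at most $s^3+3ts=1-t^3\le1$, which proves Equation (11). $\square$

## 3. Numerical Example

The following computation shows that $a_3$ cannot be replaced by $\tilde a_3$ in Theorem 1.

**Example 1.** Take $X=Y=D=\mathbb R$ and

$$F(x)=\frac{x+x^2}{1000},\qquad p=0,\qquad x_0=0.1,\qquad A_0=A_*=1000.$$

Conditions (i) and (ii) hold with $B=1000$, $C=0.001$, $L=F''=0.002$ and $r_0=0.1$. The constants satisfy $a_1=3.0013$, $a_2<2.8$ and $\gamma<600$. Equation (9) gives

$$\tilde a_3<36+0.0056\cdot6.001^2<37.$$

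Hence $\tilde q=(\max\{a_2,\tilde a_3\})^{1/2}$ satisfies $(\tilde qr_0)^2<0.37$. All the printed hypotheses hold, and the printed estimate asserts that $r_1<0.037$.

However, $x-A_0F(x)=-x^2$, so $y_0=-10^{-2}$ and $x_1=-10^{-4}$. With $Q=1-A_0F'(x_1)=2\cdot10^{-4}$, we find

$$r_1\ge A_1-A_*=1000\,(Q+Q^2+Q^3)>0.2.$$

## 4. Conclusions

The LC theorem of [5], with its misprint corrected, follows from the identity in Equation (6) applied to each line of the method. A center-Lipschitz condition on $F'$ suffices in place of a bound on $F''$. The correction is needed for the error estimate. Under conditions (i) and (ii), convergence with R-order at least three requires only $a_1r_0<1$, which the printed hypotheses imply.

## References

1. Schulz, G. Iterative Berechnung der reziproken Matrix. *ZAMM* **1933**, *13*, 57–59.
2. Ulm, S. On iterative methods with successive approximation of the inverse operator. *Izv. Akad. Nauk Est. SSR Fiz. Mat.* **1967**, *16*, 403–411. (In Russian)
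3. Vasilyev, F.P.; Khromova, L.M. On high-order methods for solving operator equations. *Dokl. Akad. Nauk SSSR* **1983**, *270*, 28–31. (In Russian)
4. Ezquerro, J.A.; Hernández, M.A. An Ulm-type method with R-order of convergence three. *Nonlinear Anal. Real World Appl.* **2012**, *13*, 14–26.
5. Argyros, I.K.; Shakhno, S.; Yarmola, H. Method of third-order convergence with approximation of inverse operator for large scale systems. *Symmetry* **2020**, *12*, 978.
6. Argyros, I.K.; Shakhno, S.; Yarmola, H. On methods with successive approximation of the inverse operator for nonlinear equations with decomposition of the operator. *Visnyk Lviv Univ. Ser. Appl. Math. Inform.* **2020**, *28*, doi:10.30970/vam.2020.28.10973.
7. Amat, S.; Grau-Sánchez, M.; Hernández-Verón, M.A.; Rubio, M.J. On a Moser–Steffensen type method for nonlinear systems of equations. *arXiv* **2015**, arXiv:1506.05253.
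8. Stotsky, A. Unified frameworks for high order Newton–Schulz and Richardson iterations: a computationally efficient toolkit for convergence rate improvement. *J. Appl. Math. Comput.* **2019**, *60*, 605–623.
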